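# A Finite Decentralized Markov Decision Process with an Uncomputable Many-Copy Value

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two agents who operate $N$ independent copies of a finite-horizon decentralized Markov decision process (DEC-MDP), and we ask for the best expected reward per copy. Under centralized control this quantity does not depend on $N$. Under decentralized control it can express any problem of maximizing a local score over permutations of $N$ points: one two-agent DEC-MDP of horizon three reproduces the optimum exactly, for every $N$. Using the undecidability theorem for subgroup tests, we then construct a single such DEC-MDP, with rational data, whose optimal reward per copy converges to an uncomputable number. We also show that, when the horizon is part of the input, no algorithm can distinguish processes in which nearly all copies can succeed for large $N$ from those in which nearly all must fail for every $N$.

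## 1 Introduction

A basic principle in the control of Markov decision processes (MDPs) is that independent subsystems can be solved separately. If a controller runs many identical plants that share no state and no resources, it loses nothing by solving one plant and repeating the solution. The same holds under partial observability.

We examine this principle in the decentralized model of Bernstein, Givan, Immerman and Zilberstein (2002). In a DEC-MDP, each agent acts on its own observations, and the observations of all the agents together determine the state. We give the same two agents $N$ independent copies of one finite-horizon DEC-MDP. The limit of the optimal reward per copy is called the *many-copy value*.

Two stations sharing many radio bands are in this situation, as are two operators who each control one end of many production lines. Here the principle fails. Suppose that in each copy the first agent sees a three-valued symbol of entropy less than one bit, its binary action is visible to the second agent, and the second agent must name the symbol. In one copy errors are unavoidable. With many copies the first agent can compress, and the error rate tends to zero.

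Such gains have been studied for vector versions of Witsenhausen's problem (Grover & Sahai, 2010) and in the theory of coordination (Cuff, Permuter & Cover, 2010). The hope is that the limit is simpler than the finite problem, as channel capacity is simpler than the design of an optimal code. The usual goal is a *single-letter formula*, an optimization of entropies over finitely many auxiliary variables with bounded alphabets. Le Treust (2015) gives bounds of this kind for two agents and records the exact characterization as open.

Does the difficulty of decentralization disappear in this limit? Bernstein et al. (2002) showed that one copy of a short-horizon DEC-MDP is NEXP-complete to solve, compared with PSPACE-completeness for a centralized, partially observable process (Papadimitriou & Tsitsiklis, 1987). These two classes are not known to differ. Over an infinite horizon both models are undecidable (Madani, Hanks & Condon, 1999). We show that independent copies separate the models unconditionally. The centralized many-copy value is the rational value of one copy. The decentralized value is an uncomputable number for one fixed two-agent DEC-MDP of horizon three, the least horizon at which this is possible. That process has no single-letter formula, whatever finite alphabets are allowed. For longer horizons, we show that even success rates near one and near zero cannot be told apart.

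Earlier undecidability results on block coding include exact questions about network coding and entropy functions (Li, 2023; Kühne & Yashfe, 2022; Yashfe, 2025). Recent preprints prove uncomputability for quantum capacity (arXiv:2612.19998) and for Gaussian networks (arXiv:2612.51166). The first of these is the closest to our work. It lets the block length supply the points of a finite permutation action, as we do, and it uses the subgroup tests of Bowen, Chapman, Lubotzky and Vidick (2024). Its reduction controls an error per channel use. Our reduction is classical, uses finite alphabets, and has no error term. This exactness lets us put infinitely many instances of the halting problem into the value of one process.

Section 2 reviews computability. Sections 3 and 4 define the centralized and decentralized models and give the easy bounds. Section 5 proves the exact simulation theorem. Section 6 derives the uncomputability results, and Section 7 discusses them.

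## 2 Computability

A real number is *computable* if an algorithm approximates it to any requested accuracy. It is *lower semicomputable* if an algorithm lists rationals whose supremum is the number, and *upper semicomputable* if its negative is lower semicomputable. A number with both properties is computable.

There are two ways for an optimal value to be uncomputable. There may be no algorithm that works for all instances, even though each instance has a computable value. Or the value of one particular instance may be an uncomputable number. Our main result is of the second, stronger kind.

We write $[N]=\{1,\dots,N\}$. Bits are added modulo two, and entropies use natural logarithms.

## 3 Centralized Models

A finite-horizon POMDP has finite sets of states, actions and observations, an initial state, rational tables of transition probabilities, observation probabilities and rewards, and a horizon $T$. An observation follows each transition, so the first action is taken without information. A policy maps observation histories to actions.

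**Definition:** For a process $D$, let $D^N$ consist of $N$ copies run simultaneously. Actions and observations are vectors with one entry per copy. The copies move and emit observations independently, given their states and actions. The reward is the sum over the copies. Let $v_N(D)$ be the optimal expected total reward of $D^N$, divided by $N$.

For a POMDP, $v_N=v_1$. Repeating an optimal policy gives $v_N\ge v_1$. Conversely, an agent facing one copy can privately simulate the other $N-1$ copies and follow any policy for $D^N$. Randomization does not improve the optimum, so no copy of $D^N$ earns more than $v_1$ in expectation.

## 4 Decentralized Models

A two-agent DEC-POMDP has an action set and an observation set for each agent. Its tables depend on the pair of actions. Each agent's policy maps its own observation history to its own action. The process is a *DEC-MDP* if the current pair of observations always determines the current state.

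We define $D^N$ and $v_N$ as before. Each agent sees its own observations from all the copies. There is no communication except through the process. Shared randomness does not change $v_N$, since its best outcome can be fixed in advance.

**Definition:** The *many-copy value* of $D$ is $v_\infty(D)=\lim_N v_N(D)$.

**Theorem 1** *The many-copy value exists, equals $\sup_N v_N$, and is lower semicomputable. If $T\le2$, it equals $v_1$.*

**Proof:** Policies can be run side by side, so $Nv_N$ is superadditive. Fekete's lemma gives the first two assertions. Each $v_N$ can be computed by enumerating policies, which gives the third.

If $T\le 2$, the first actions are fixed, and the resulting observations are independent across copies. Conditioning on the observations from all copies but one leaves a joint policy for that copy. Hence each copy earns at most $v_1$. □

## 5 Independent Copies Simulate Permutations Exactly

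We first define the problem to be simulated. We then outline the reduction and its proof, give both in full, and state the theorem at the end of the section.

### 5.1 The Permutation Problem

A *permutation problem* $\Pi$ consists of a finite set $\Sigma$ of generators, a finite set $W$ of words in the free group on $\Sigma$, and a score $F:\{0,1\}^W\to\mathbb Q$. An *action* $\sigma$ on $[N]$ assigns a permutation to each generator, and hence a permutation $\sigma_w$ to each word. Define

$$\mathrm{val}_N(\Pi)=\max_\sigma\frac1N\sum_{i=1}^N F\big((\mathbf 1[\sigma_w(i)=i])_{w\in W}\big),\qquad \mathrm{val}(\Pi)=\sup_N\mathrm{val}_N(\Pi).$$

We use a normal form in which each word has its own permutation, and products are enforced three factors at a time. The proof is in Appendix A.

**Lemma 1** *From $\Pi$ one can compute a finite set $U$ of names, a set $\mathrm{Rel}\subseteq U^3$ of relations, a function $F':\{0,1\}^U\to\mathbb Q$, and a constant $M$ with the following properties. For permutations $\pi=(\pi_u)_{u\in U}$ of $[N]$, put $F'(\pi)=\sum_iF'\big((\mathbf 1[\pi_u(i)=i])_u\big)$. Then for every $N$:*

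1. *Some $\pi$ has $F'(\pi)=N\,\mathrm{val}_N$ and satisfies $\pi_a\pi_b\pi_c=\mathrm{id}$ for all $(a,b,c)\in\mathrm{Rel}$.*
2. *Every $\pi$ has $F'(\pi)\le N\,\mathrm{val}_N+Mn$, where $n$ counts the pairs $((a,b,c),i)\in\mathrm{Rel}\times[N]$ with $\pi_a\pi_b\pi_c(i)\ne i$.*

### 5.2 Overview of the Reduction

The copies are the points on which the permutations act. No copy knows its own index, and no copy can inspect another. The rewards must nevertheless make it optimal to move bits between copies according to permutations. There are three phases.

**Deal Phase.** Agent 1 receives random data bits. Agent 2 receives random keys and sees about half of the data. The keys determine which half.

**Commit Phase.** Agent 1 produces output bits. Agent 2 announces keys, which specify the outputs it claims to know, and predicts those outputs. In the intended policy the agents permute the data and the keys in the same way.

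**Recover Phase.** Agent 1 sees a noisy version of the announcement and guesses the original keys. Agent 2 sees noisy readings of the outputs. It guesses some data bits, and some sums whose recovery depends on the relations.

Recovering the keys forces each claim to be nearly a fair coin, even given all the data. An output that can be predicted whenever such a coin shows heads must be nearly a constant or a single data bit. This is a form of dictatorship test, as used in probabilistically checkable proofs (e.g., Håstad, 2001).

The noise is what makes the reduction exact. Without it, accepting a fraction $\epsilon$ of errors would free about $\epsilon\log(1/\epsilon)$ bits for other uses, and this exceeds any fixed multiple of $\epsilon$. With it, sending the keys uncoded is optimal at a finite exchange rate between errors and information. This is the matching of source and channel studied by Gastpar, Rimoldi and Vetterli (2003).

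### 5.3 Overview of the Correctness Proof

Good permutations easily give a good policy. For the converse we prove three claims about an arbitrary policy.

**Claim 1.** Each output is nearly a constant or one data bit, possibly negated. In the second case, agent 2 claims the output almost exactly when it sees that bit.

**Claim 2.** The outputs draw their bits according to one permutation for each name.

**Claim 3.** These permutations satisfy the relations.

We bound the total failure of the claims *linearly* in the agents' losses, with constants independent of $N$. Fixed penalties then outweigh every possible gain in score.

### 5.4 Formal Presentation of the Reduction

#### 5.4.1 Fields and Keys

For each relation $\rho=(a,b,c)$ there are three *link fields* $\rho1,\rho2,\rho3$, owned by $a,b,c$ respectively. Each name $u$ also owns $m_0=3|\mathrm{Rel}|+3$ *anchor fields*, the first of which is denoted $k(u)$.

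Two distinct fields are *tied* if they have the same owner and at least one is an anchor. Give all the tied pairs distinct positive rational weights $\theta_{kl}$, with total at most $1/2$. For a name that owns $m$ fields, consider the distribution

$$2^{-m}\Big(1+\sum_{\{k,l\}\text{ tied}}\theta_{kl}\,e_ke_l\Big)$$

on sign vectors $e$ indexed by those fields. Each sign has mean zero. Tied signs have correlation $\theta_{kl}$, other pairs are uncorrelated, and the link signs are jointly uniform.

Let $q\ge2$ be a common denominator of all these probabilities. Fix functions $e^k:[q]\to\{\pm1\}$ such that, for each name, a uniform key in $[q]$ produces this distribution on its fields.

#### 5.4.2 The States, Actions, and Transitions

A nonterminal state records the phase and all the variables drawn or chosen so far. An action of the wrong type for the current phase is read as a fixed default.

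**Deal Phase.** The process draws a uniform bit $X^k$ for each field and a uniform key $J^u\in[q]$ for each name, all independently. The *mask* of a field $k$ owned by $u$ is $E^k=e^k(J^u)$. The bit $X^k$ is *visible* if $E^k=1$, and *hidden* otherwise.

**Commit Phase.** Agent 1 chooses an output bit $Y^k$ for each field. Agent 2 chooses a key $K^u\in[q]$ for each name and a prediction $\hat Y^k$ for each field. Its *claim* for a field $k$ owned by $u$ is $G^k=e^k(K^u)$.

The process draws $\tilde K^u$, which equals $K^u$ with probability $1/2$ and is otherwise uniform on $[q]$. It also draws the following *readings*, each flipped with probability $\delta=1/400$:

- $Y^k$, for each anchor $k$;
- $Y^{\rho1}+X^{\rho2}$ and $Y^{\rho2}+X^{\rho3}$, for each relation $\rho$.

All these random choices are independent.

**Recover Phase.** Agent 1 guesses each $J^u$. Agent 2 guesses $X^k$ for each anchor $k$, and $X^{\rho1}+Y^{\rho3}$ for each relation $\rho$. The process enters a fixed terminal state.

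#### 5.4.3 The Reward Function

Put $p=(q-1)/(2q)$ and $\delta'=\delta/4+\delta(1-\delta)$. Define four losses:

$$\begin{aligned}
\ell_1&=\textstyle\sum_u\big(\mathbf 1[J^u\text{ is guessed wrongly}]-p\big),\\
\ell_2&=\textstyle\sum_k\big(8\cdot\mathbf 1[G^k=1,\ \hat Y^k\ne Y^k]-G^k/2\big),\\
\ell_3&=\textstyle\sum_{\text{anchors }k}\big(\mathbf 1[X^k\text{ is guessed wrongly}]-\delta/2\big),\\
\ell_4&=\textstyle\sum_\rho\big(\mathbf 1[X^{\rho1}+Y^{\rho3}\text{ is guessed wrongly}]-\delta'\big).
\end{aligned}$$

The *score* is the multilinear extension of $F'$, evaluated at $(G^{k(u)}E^{k(u)})_{u\in U}$. The only reward is paid at the last step, and it equals

$$\text{score}-M_1\ell_1-M_2\ell_2-M_3\ell_3-M_4\ell_4 .$$

The positive integers $M_j$ are chosen in Section 5.5.3.

#### 5.4.4 Observations and Horizon

Both agents see the phase. After the deal, agent 1 sees the data, and agent 2 sees the keys $J$ and the visible bits. After the commit phase, each sees these again, together with its own action. In addition, agent 1 sees $\tilde K$ and agent 2 sees the readings. Every state variable is seen by some agent, so the process is a DEC-MDP. Its horizon is three. Call it $D$.

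### 5.5 Formal Correctness Argument

The easier inequality is proved in Appendix B.

**Lemma 2** *For every $N$ and every choice of weights, $v_N(D)\ge\mathrm{val}_N(\Pi)$.*

Now fix $N$ and any joint policy for $D^N$. Subscripts denote copies. A *site* is a pair $s=(k,i)$ of a field and a copy, and we write $X_s=X^k_i$, and similarly for the other variables. The *cell* $(u,i)$ consists of the sites in copy $i$ whose fields are owned by $u$.

Let $X$ be all the data, $J$ all the dealt keys, $Z$ everything agent 2 sees after the deal, and $V$ all the readings. Thus $Y$ is a function of $X$, both $K$ and $\hat Y$ are functions of $Z$, and agent 2's final guesses are functions of $(Z,V)$. Let $L_j$ be the expectation of $\ell_j$, summed over the copies.

The letter $C$ denotes positive constants that can be computed from $\Pi$. They do not depend on $N$, on the policy, or on the weights $M_j$.

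#### 5.5.1 Proof of Claim 1

Let $\gamma_i$ be the $\ell^1$ distance between the conditional law of $K_i=(K^u_i)_u$ given $X$ and the uniform law, averaged over $X$.

**Lemma 3** $\sum_i\gamma_i^2\le CL_1$.

**Proof:** Let $n=|U|N$ and $\psi(x)=-x\ln x-(1-x)\ln(1-x)+x\ln(q-1)$. The function $\psi$ is concave, and $\psi'(p)=\ln(q+1)$. Fano's inequality for each key, followed by the tangent bound at $p$, gives

$$H(J\mid X,\tilde K)\le n\psi(p)+L_1\ln(q+1).$$

Since $K$ is a function of $(X,J)$, we have $H(\tilde K\mid X,J)=n\psi(p)$. The left side therefore equals $n\ln q+n\psi(p)-H(\tilde K\mid X)$. By subadditivity,

$$\sum_i\big(|U|\ln q-H(\tilde K_i\mid X)\big)\le L_1\ln(q+1).$$

By Pinsker's inequality, twice the $i$th summand bounds the mean squared $\ell^1$ distance of the conditional law of $\tilde K_i$ from uniform. The noise on one key fixes the uniform law and has an inverse of $\ell^1$ norm at most three. Jensen's inequality now gives $\sum_i\gamma_i^2\le2\cdot9^{|U|}L_1\ln(q+1)$. □

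We use the following theorem of Friedgut, Kalai and Naor (2002). There is an absolute constant $C_0$ such that any $\pm1$-valued function of independent uniform bits, with squared Fourier weight $\omega$ on sets of size at least two, differs with probability at most $C_0\omega$ from a Boolean function of at most one bit.

Apply this to $(-1)^{Y_s}$. We obtain $Y_s^*$, which is either a constant or $X_t$ plus a constant. In the second case we say that $s$ *points at* $t$. Let $n_c$ be the number of sites for which $Y^*_s$ is constant.

**Lemma 4 (Claim 1)** *There are numbers $\epsilon_s\ge0$ such that $\Pr(Y_s\ne Y^*_s)\le C\epsilon_s$, and such that $\Pr(G_s\ne E_t)\le C\epsilon_s$ whenever $s$ points at $t$. Put $d=\sum_s\epsilon_s+\sum_i\gamma_i^2$. For every $\tau\in(0,1]$,*

$$d\le2L_2+2\tau n_c+CL_1/\tau.\tag{1}$$

**Proof:** Fix $s=(k,i)$ and put

$$f=(-1)^{Y_s},\qquad \mu=\mathbb Ef,\qquad \beta=\Pr(G_s=1,\hat Y_s\ne Y_s),\qquad \zeta=\Pr(G_s=1\mid X)-\tfrac12 .$$

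Then $\mathbb E|\zeta|\le\gamma_i$, and this site contributes $8\beta-\mathbb E\zeta$ to $L_2$. Let $\omega$ be the Fourier weight of $f$ on sets of size at least two.

The least mean squared error in estimating $f$ from $Z$ is $\sum_S\hat f(S)^2\Pr(S\text{ contains a hidden site})$. One site is visible with probability $1/2$, and two distinct sites are both visible with probability at most $3/8$. So this error is at least $\operatorname{Var}(f)/2+\omega/8$.

One available estimate is $(-1)^{\hat Y_s}$ when $G_s=1$, and $\mu$ otherwise. Since $|(f-\mu)^2-1|\le3|\mu|$, its error is

$$4\beta+\mathbb E\big[(\tfrac12-\zeta)(f-\mu)^2\big]\le4\beta+\operatorname{Var}(f)/2-\mathbb E\zeta+3|\mu|\gamma_i .$$

Define $\epsilon_s=8\beta-\mathbb E\zeta+3|\mu|\gamma_i$. Comparing the two errors gives $\epsilon_s\ge\omega/8+4\beta$. Also $\epsilon_s\ge-\mathbb E\zeta$. In particular, $\eta=\Pr(Y_s\ne Y_s^*)$ is at most $8C_0\epsilon_s$.

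Suppose that $s$ points at $t$. Given $Z$ with $t$ hidden, $Y^*_s$ is a fair bit. Hence $\Pr(G_s=1,E_t=-1)\le2(\beta+\eta)$, and

$$\Pr(G_s\ne E_t)=2\Pr(G_s=1,E_t=-1)-\mathbb E\zeta\le C\epsilon_s .$$

In this case $|\mu|\le2\eta\le2\sqrt\eta$, so $3|\mu|\gamma_i\le\epsilon_s/2+C\gamma_i^2$. If instead $Y_s^*$ is constant, then $3|\mu|\gamma_i\le\tau+9\gamma_i^2/(4\tau)$. In both cases,

$$\epsilon_s/2\le(8\beta-\mathbb E\zeta)+\tau\,\mathbf 1[Y_s^*\text{ is constant}]+C\gamma_i^2/\tau .$$

Summing over the sites and applying Lemma 3 gives (1). □

#### 5.5.2 Proof of Claim 2

Agent 1 might use small departures from $Y^*$ to send a coded message. The next lemma shows that the benefit is at most linear in the size of the departure. Its proof is in Appendix C.

**Lemma 5** *Let $Y^\circ$ be outputs that are functions of $X$, with $\sum_s\Pr(Y_s\ne Y^\circ_s)\le\Delta$. Write $\Pr^\circ$ for the law obtained by forming the readings from $Y^\circ$. Let $Z'$ be a function of $(X,J)$ that determines $Z$, and let $(B_j)_{j\in I}$ be bits that are functions of $X$.*

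*Let $I_0\subseteq I$ be fixed, and let $I_1\subseteq I\setminus I_0$ be determined by $J$. For $j\in I_0$ let $g_j(Z',V)$ be a bit, with each reading used by at most one $g_j$. Suppose that under $\Pr^\circ$, given $(Z',V)$:*

- *the bits $B_j+g_j$ for $j\in I_0$ and the bits $B_j$ for $j\in I_1$ are all independent;*
- *each of the former equals 1 with probability at most $1/4$, and each of the latter is fair.*

*Then any guesses $\hat B_j(Z',V)$ satisfy*

$$\sum_{j\in I}\Pr(\hat B_j\ne B_j)\ \ge\ \sum_{j\in I_0}{\Pr}^\circ(g_j\ne B_j)+\tfrac13\mathbb E|I_1|-7\Delta .$$

Each reading is formed from one output. For an anchor site $t$, let $r_t$ be the number of readings whose output points at $t$. Let $n_0$ be the number of anchor sites with $r_t=0$.

**Lemma 6 (Claim 2)** *We have*

$$n_0\le7L_3+Cd.\tag{2}$$

*Moreover, there are permutations $\pi_u$ such that all but $n_0+Cd$ exceptional cells $(u,i)$ have the following property: every anchor site $(k,i)$ of the cell points at $(k,\pi_u(i))$, and every link site either does the same or is constant.*

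**Proof:** Call a cell in copy $i$ *sound* if $\gamma_i\le\kappa$ and all its sites have $\epsilon_s\le\kappa$, where $\kappa>0$ is a constant chosen below. At most $Cd$ cells are unsound.

Suppose that tied fields $k,l$ in a sound cell point at sites $t,t'$. The correlation of $G^k_i$ and $G^l_i$ is within $\gamma_i$ of $\theta_{kl}$. By Lemma 4, the correlation of $E_t$ and $E_{t'}$ is then within $C\kappa$ of $\theta_{kl}$. The latter correlation is 1 if $t=t'$, is the corresponding weight if $t,t'$ are tied fields in one copy, and is 0 otherwise. The weights are distinct, so we can choose $\kappa$ to force

$$\{t,t'\}=\{(k,j),(l,j)\}\quad\text{for some }j .$$

Suppose that a sound cell has at least three nonconstant anchors. Pairing one of them, $k$, with two others shows that it points at a site $(k,j)$. Pairing $k$ with any other nonconstant field $l$ shows that $l$ points at $(l,j)$.

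Call a sound cell *regular* if none of its anchors is constant. A regular cell contributes exactly $m_0$ to $\sum_tr_t$. Any other sound cell contributes at most $m_0-1$. Indeed, if it has three nonconstant anchors, then its links do not point at anchors. Otherwise it contributes at most $2+3|\mathrm{Rel}|$.

Let $y$ count the sound cells that are not regular, and put $x=\sum_t\max(r_t-1,0)$. There are $m_0|U|N$ anchor sites, so

$$m_0|U|N-n_0+x=\sum_tr_t\le m_0|U|N-y+Cd .$$

Thus $x+y\le n_0+Cd$. For each name, the regular cells define a partial map $i\mapsto j$. Discarding at most $x$ cells in total makes these maps injective. Extend them to permutations $\pi_u$. This proves the second assertion.

For (2), apply Lemma 5 to the anchor bits, with $Y^\circ=Y^*$ and $\Delta=Cd$. Let $Z'$ consist of $Z$ and all the link data. Under $\Pr^\circ$, each reading is the sum of noise, a bit known from $Z'$, and at most one anchor bit. So the anchor bits are conditionally independent.

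Let $I_0$ be the sites with $r_t=1$. Guess such a bit directly if it is visible, and from its one reading otherwise. The conditional error probability is $0$ or $\delta$, and its mean is $\delta/2$. Let $I_1$ be the hidden sites with $r_t=0$, so that $\mathbb E|I_1|=n_0/2$. At most $n_0+x$ anchor sites lie outside $I_0$. Therefore

$$L_3\ge n_0/6-(\delta/2)(n_0+x)-Cd\ge n_0/7-Cd.\qquad\square$$

#### 5.5.3 Proof of Claim 3 and the Simulation Theorem

Define $Y^\circ$ to equal $Y^*$ outside the exceptional cells. At a site $(k,i)$ of an exceptional cell $(u,i)$, set it to $X^k_{\pi_u(i)}$. Then $\sum_s\Pr(Y_s\ne Y_s^\circ)\le C(d+n_0)$.

**Definition:** For $\rho=(a,b,c)$, the pair $(\rho,i)$ is *closed* if $\pi_a\pi_b\pi_c(i)=i$ and $Y^\circ$ is nonconstant at the three sites $(\rho3,i)$, $(\rho2,\pi_c(i))$ and $(\rho1,\pi_b\pi_c(i))$. Otherwise it is *broken*. Let $n_b$ count the broken pairs.

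For a closed pair, put

$$x_1=X^{\rho1}_i,\qquad x_2=X^{\rho2}_{\pi_b\pi_c(i)},\qquad x_3=X^{\rho3}_{\pi_c(i)} .$$

With outputs $Y^\circ$, and up to known constants, the bit to be guessed is $x_1+x_3$, and there are noisy readings of $x_1+x_2$ and $x_2+x_3$. The *standard guess* uses $x_1$ and $x_3$ directly if both are visible. Otherwise it adds the two readings, first replacing a reading by its exact value if both of its bits are visible.

The three masks are independent. So the standard guess uses no noisy reading with probability $1/4$, one with probability $1/4$, and two with probability $1/2$. Its error probability is $\delta'$. The noiseless values of the readings it uses are jointly uniform given $Z$. Their noise therefore keeps its original law after conditioning on the readings, and the conditional error probability is always at most $2\delta$.

**Lemma 7 (Claim 3)** *We have*

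$$n_b\le200L_4+C(d+n_0).\tag{3}$$

**Proof:** Apply Lemma 5 with $Z'=Z$ to the targets $B_{\rho,i}=X^{\rho1}_i+Y^\circ_{(\rho3,i)}$. In expectation, at most $C(d+n_0)$ of these differ from the true targets. Let $I_0$ be the closed pairs, with their standard guesses.

Define the *chain* of a pair $(\rho,i)$ as follows. It contains $(\rho1,i)$. If $Y^\circ$ is nonconstant at $(\rho1,j)$, where $j=\pi_a^{-1}(i)$, it also contains $(\rho2,j)$. If in addition $Y^\circ$ is nonconstant at $(\rho2,l)$, where $l=\pi_b^{-1}(j)$, it contains $(\rho3,l)$.

Distinct chains are disjoint. Under $\Pr^\circ$, a reading that involves a bit of a chain involves exactly two bits of that chain and no other data. This has two consequences. The errors of the standard guesses are conditionally independent. Also, flipping all the data in one chain changes no reading.

Such a flip changes the chain's own target exactly when its pair is broken. It changes at most one other target, and never another closed one. Each target is changed by at most one chain other than its own. The conflicts among broken pairs thus form a graph of degree at most two. Choose at least $n_b/3$ broken pairs with no conflicts.

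Let $I_1$ be the chosen pairs whose chains are entirely hidden. Each qualifies with probability at least $1/8$, so $\mathbb E|I_1|\ge n_b/24$. Flipping one of these chains preserves the conditional law of the data given $(Z,V)$, and among the targets in $I_0\cup I_1$ it changes only its own. The targets in $I_1$ are therefore fair, and independent of each other and of those in $I_0$. Lemma 5 gives

$$L_4\ge n_b/72-\delta'n_b-C(d+n_0).$$

Since $\delta'\le1/200$, inequality (3) follows. □

Put $\Phi=d+n_0+n_b$. Outside the exceptional cells only links can be constant, and each link site occurs in the definition of closedness for exactly one pair. There are thus at most $3n_b$ such constant sites, and

$$n_c\le C\Phi.\tag{4}$$

By Lemmas 4 and 6, replacing every $G^{k(u)}_i$ by $E^{k(u)}_{\pi_u(i)}$ changes the expected total score by at most $C(d+n_0)$. After the replacement, the arguments of the score in copy $i$ are independent across names and have means $\mathbf 1[\pi_u(i)=i]$. By multilinearity, the expected total score is then $F'(\pi)$. Lemma 1 gives

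$$\mathbb E[\text{total score}]\le N\,\mathrm{val}_N+C\Phi.\tag{5}$$

Since $L_1\ge0$, we can fix one integer $C$ for which (1)–(5) all hold. Put $c=(C+1)^2$. By (2) and (3),

$$\Phi\le cd+7(C+1)L_3+200L_4 .$$

Substitute (1) and (4), with $\tau=1/(4cC)$. The term containing $n_c$ is at most $\Phi/2$. Rearranging gives

$$C\Phi\le8c^2C^3L_1+4cCL_2+14C(C+1)L_3+400CL_4 .$$

Take these four coefficients as $M_1,\dots,M_4$. By (5), every joint policy earns at most $N\,\mathrm{val}_N$. Together with Lemma 2, this proves the simulation theorem.

**Theorem 2** *From any permutation problem $\Pi$ one can compute a two-agent DEC-MDP $D$, with rational data and horizon three, such that $v_N(D)=\mathrm{val}_N(\Pi)$ for every $N\ge1$. In particular, $v_\infty(D)=\mathrm{val}(\Pi)$.*

## 6 The Many-Copy Value Is Uncomputable

### 6.1 Subgroup Tests

A *subgroup test* is a permutation problem whose score is a rational convex combination of Boolean functions, called challenges. Its value is known as the sofic value. We use the following result of Bowen, Chapman, Lubotzky and Vidick (2024, Theorems 7.3 and 7.4), whose proof is completed by Bowen, Chapman and Vidick (2025, Theorem 1.1).

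> An algorithm maps each Turing machine to a subgroup test and a rational $\lambda\in(0,1)$. If the machine halts, the test has value 1. Otherwise its value is at most $1-\lambda$.

With Theorem 2, this excludes a general algorithm for approximating $v_\infty$. It also shows that we cannot tell when solving the copies separately is safe.

**Corollary 1** *For two-agent DEC-MDPs of horizon three, it is undecidable whether $v_\infty=v_1$.*

**Proof:** Apply Theorem 2 to the test. Give agent 1 an additional first action that ends the copy with reward $1-\lambda$. This choice precedes all observations, so the remaining copies form a fixed smaller instance. If the machine does not halt, then $v_N=1-\lambda$ for all $N$. If it halts, then $v_\infty=1$. So it halts exactly when $v_1>1-\lambda$ or $v_\infty>v_1$, and the first condition is decidable. □

To combine all the tests into one, we need a fixed set of generators. A *formula* will mean a conjunction of clauses whose literals assert that a word does or does not fix a given point. Its *size* is one plus the total length of its words.

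**Lemma 8** *Consider a formula of size $\ell$, a finite action, and sets of points $Q_0\subseteq Q$. Suppose that every generator and its inverse map $Q\setminus Q_0$ into $Q$. Then there is an action on $Q$ such that, from all but $\ell|Q_0|$ points of $Q$, the paths traced by the words of the formula stay in $Q\setminus Q_0$ and are the same in both actions.*

**Proof:** For each generator $a$, the pairs $(x,ax)$ inside $Q$ form a partial injection. Extend it to a permutation of $Q$. The new permutations and their inverses agree with the old ones on $Q\setminus Q_0$. There are at most $\ell$ partial words, and in the new action each sends exactly $|Q_0|$ points into $Q_0$. □

**Lemma 9** *One can compute formulas $\varphi_n$ in three generators, and rationals $\lambda_n>0$, with the following property. If the $n$th machine halts, there are finite actions in which $\varphi_n$ fails at an arbitrarily small fraction of the points. Otherwise it fails at a fraction at least $\lambda_n$ in every finite action.*

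**Proof:** Let $\varphi$ be the conjunction of the challenges of positive weight in the test. It has the stated property with gap $\lambda$, but uses generators $s_0,\dots,s_{r-1}$. Let $\ell$ be its size. Introduce generators $s,t,e$, and put $\tilde s_j=t^{-j}st^j$. The formula $\varphi_n$ makes two assertions about a point $x$:

- For some $0\le j<r$, the point $t^jx$ is fixed by $e$.
- If $e$ fixes $x$, then $e$ fixes every $\tilde s_j^{\pm1}x$, and $\varphi$ holds at $x$ with each $s_j$ replaced by $\tilde s_j$.

Given an action of the $s_j$ on $[N]$, act on $[N]\times\mathbb Z_r\times\{0,1\}$. Let $t$ advance the middle coordinate $j$, let $s$ apply $s_j$ to the first coordinate, and let $e$ flip the last coordinate unless $j=0$. The fraction of failures does not increase.

Conversely, suppose that the machine does not halt and that $\varphi_n$ fails at $\epsilon N$ of $N$ points, where $\epsilon\le1/2$. The fixed set $Q$ of $e$ has at least $N/(2r)$ points. Apply Lemma 8 to the $\tilde s_j$, with $Q_0$ the failing points in $Q$. This gives $\lambda|Q|\le\ell\epsilon N$. So we may take $\lambda_n=\lambda/(2r\ell)$. □

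### 6.2 A Single Process with an Uncomputable Value

We build one permutation problem that tests every $\varphi_n$ on its own small share of the points. Encoding a number in the densities of a hierarchical computation is familiar from tilings (Hochman & Meyerovitch, 2010). Here the rules are enforced only by a finite penalty, so we must bound the gain from breaking them.

We may give the points labels from a finite alphabet. To simulate a label bit, add a generator and read the bit as 1 at its fixed points. Any labeling can be realized on two disjoint copies of an action, so the value is unchanged. The score at $x$ can then use labels and equalities among the points $wx$, for finitely many words $w$.

**Programs.** Write $\varphi_n$ as a string $P_n$ that begins with `[` and ends with `]`. A literal is written as the letters of its word, in the order in which they are applied, followed by `+` for "fixes" or `-` for "moves". Each clause ends with `;`. By repeating clauses we make the programs distinct. Put $k_n=\lceil|P_n|/\lambda_n\rceil$.

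Fix a Turing machine with a one-way infinite tape that does the following for $n=1,2,\dots$. It writes $k_n$ consecutive copies of $P_n$, leaves no other program symbols on the tape, and enters a state *ready* for one step with its head on the first square. Let $\Gamma_m$ be the first $m$ squares at time $m-1$, with the head and state included. The ready configurations are $\Gamma_{m_1},\Gamma_{m_2},\dots$, for a computable increasing sequence $m_n$.

**Generators and labels.** The generators are $h,g,c_0,c_1,\dots,c_4$ and the three generators of Lemma 9. The last three and their inverses are called *letters*. A label holds a tape square, a mark bit, a mode (idle, off or on), an index in $[4]$, and a flag bit.

A point $z$ is *last* if $hz$ is marked. A *row* starts at a marked point and follows $h$ up to the first last point. Distinct rows are disjoint.

**Rules.** The following rules apply at each point $z$. All but the first are waived if $z$ is idle.

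1. A marked point is not idle. If $z$ is not last, then $hz$ has the same mode.
2. If $z$ is a row of length one, then it holds $\Gamma_1$, and none of $c_0z,c_0^2z,c_0^3z$ is a row of length one.
3. Suppose that $z$ is not last, and let $j\in[4]$. If $z$ is marked, then $c_jz$ is marked and has index $j$. The point $c_jz$ is last exactly when $hz$ is last. If $hz$ is not last, then $c_jhz=hc_jz$.

When rule 3 holds along a row of length $m\ge2$, it defines four *children*, each a row of length $m-1$.

4. Unless $z$ is a row of length one, its square follows by one machine step from the corresponding neighborhood in each child. This neighborhood is found through $c_jz$, or through $c_jh^{-1}z$ if $z$ is last. Squares beyond the end of a child count as blank.

The remaining rules apply when $z$ is on and holds a program symbol.

5. For every letter $a$, the point $az$ is on and holds the same program symbol. Unless this symbol is `]`, we also require $ahz=haz$.
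6. If the symbol is a letter $a$, then $ghz=hagz$. If it is `[`, `+`, `-` or `;`, then $ghz=hz$.
7. The flag of $hz$ is 0 after `[` or `;`, and equals the flag of $z$ after a letter. After `+` it is the disjunction of the flag of $z$ with the condition $gz=z$, and after `-` with the condition $gz\ne z$. At `;` the flag of $z$ must be 1.

A point *pays* if it is marked, is on, and holds the ready state. Its score is 1 if it pays and 0 if not, minus 5 if it breaks any rule. Call this problem $\Pi^*$.

**Lemma 10** *The value of $\Pi^*$ is $\alpha=\sum 4^{-m_n}$, summed over those $n$ for which the $n$th machine halts.*

**Proof:** For the lower bound, fix a maximum row length. For each halting $n$ with $m_n$ in this range, choose an action in which $\varphi_n$ fails at a fraction at most $\epsilon$. Take $N$ sufficiently divisible.

Create $N4^{-m}$ rows holding $\Gamma_m$ for each length $m$ in the range, each row a cycle of $h$. They use at most $4N/9$ points. The other points are idle, unmarked, and fixed by $h$. Divide the rows of each length equally among the four indices, and assign children accordingly. Extend the maps $c_j$ to permutations. Let $c_0$ consist of 4-cycles, each containing one row of length one.

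For each halting $n$ in the range, turn on the rows of length $m_n$ and identify them with the points of disjoint copies of the chosen action. Letters act on these rows and preserve position within the row. At each program position, let $g$ act as the product of the letters immediately preceding that position. Set the flags by rule 7. Turn all other rows off, and let the letters and $g$ be the identity where not yet defined.

A rule is broken only in rows where $\varphi_n$ fails. The mean score is therefore at least the corresponding partial sum of $\alpha$, minus $5\epsilon$. This proves the lower bound.

For the upper bound, take any labeled action on $N$ points in which $b$ points break a rule. Call a row *clean* if it contains no such point. By rule 3, no row serves twice as a child of clean rows.

Let $R_m$ count the rows of length $m$, and $b_m$ those that are not clean. Rule 2 gives $R_1\le N/4+b_1$, and rule 3 gives $R_m\le R_{m-1}/4+b_m$. Hence

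$$\sum_m\max(R_m-N4^{-m},0)\le4b/3.\tag{6}$$

Call a row of length $m$ *false* if it does not hold $\Gamma_m$. A clean false row has four false children, by rules 2 and 4. So the number $f$ of false rows satisfies $f\le b+f/4$, and $f\le4b/3$.

Now let $n$ be nonhalting. A *segment* is a sequence $y,hy,h^2y,\dots$ of points that are on and spell $P_n$. Let $Q$ be the set of starts of segments, and let $Q_0$ be those whose segments contain a point that breaks a rule. If $y\in Q\setminus Q_0$ and $a$ is a letter, then rule 5 gives $ay\in Q$, and $ah^ty=h^tay$ at every position $t$ of the segment.

Suppose that the paths of all the words of $\varphi_n$ from $y$ stay in $Q\setminus Q_0$. Induction with rule 6 gives $gh^ty=h^twy$ for $t\ge1$, where $w$ is the product of the letters immediately preceding position $t$. Each `+` or `-` therefore tests its literal at $y$, and rule 7 shows that $\varphi_n$ holds at $y$. Lemmas 8 and 9 now give $\lambda_n|Q|\le|P_n||Q_0|$.

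A clean paying row that holds $\Gamma_{m_n}$ contains $k_n$ segments. There are thus at most $|Q|/k_n\le|Q_0|$ such rows. Because of the brackets, distinct segments are disjoint, also for different $n$. So the nonhalting $n$ together account for at most $b$ such rows.

Every other paying row is unclean, is false, or has length $m_n$ for a halting $n$. By (6), the number of paying points is at most

$$b+b+4b/3+(N\alpha+4b/3)\le N\alpha+5b .$$

The total score is therefore at most $N\alpha$. □

**Theorem 3** *There is a two-agent DEC-MDP $D^*$, with rational data and horizon three, whose many-copy value is an uncomputable number. Approximations to this number suffice to decide the halting problem.*

**Proof:** Apply Theorem 2 to $\Pi^*$, so that $v_\infty(D^*)=\alpha$. Suppose that we have decided which of the first $n-1$ machines halt, and subtract their terms from $\alpha$. The remainder is at least $4^{-m_n}$ if the $n$th machine halts, and at most $4^{-m_n}/3$ if it does not. An approximation distinguishes these cases. □

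**Corollary 2** *No computable function $N(k)$ satisfies $v_\infty(D^*)-v_{N(k)}(D^*)\le2^{-k}$ for all $k$. Moreover, $v_\infty(D^*)$ cannot be written as*

$$\max\{f(x): x\in\mathcal X,\ f_1(x)\ge0,\dots,f_r(x)\ge0\},$$

*where $\mathcal X$ is a finite-dimensional probability simplex and $f,f_1,\dots,f_r$ are computable continuous functions.*

**Proof:** Each $v_N$ is computable, which gives the first assertion. If a maximum of the displayed form is less than a rational $t$, compactness gives a finite cover of $\mathcal X$ by rational boxes, on each of which either $f<t$ or some $f_j<0$ can be verified. Searching for such covers shows that the maximum is upper semicomputable. By Theorem 1, $v_\infty(D^*)$ would then be computable. □

Entropies and expected rewards are computable continuous functions of a joint distribution. Corollary 2 therefore excludes single-letter formulas for $D^*$, and also formulas that use any fixed number of copies.

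### 6.3 Nearly Certain Success versus Nearly Certain Failure

The gaps obtained so far are small compared with the range of the rewards. A longer horizon makes them as large as possible. Simple repetition does not suffice, because the agents might sacrifice a few copies to help the rest. We prevent this by giving each copy a budget.

**Theorem 4** *Given a Turing machine and a rational $\epsilon\in(0,1/2)$, one can compute a finite-horizon two-agent DEC-MDP, whose only reward is a final reward of 0 or 1, such that:*

1. *if the machine halts, then $v_N\ge1-\epsilon$ for all sufficiently large $N$;*
2. *if it does not halt, then $v_N\le\epsilon$ for every $N$.*

*The horizon depends on the machine and on $\epsilon$.*

**Proof:** Apply Theorem 2 to the machine's subgroup test. Subtract $1-\lambda$ from the final reward and multiply by a large common denominator. We obtain a process $D$ with integer rewards of absolute value at most some integer $R\ge1$. If the machine does not halt, then $v_n(D)\le0$ for all $n$. If it halts, then $v_{N_0}(D)\ge1$ for some $N_0$.

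Choose $L$ so that $B=\epsilon L$ is an integer, $B>R$, and $LR^2/(B-R)^2\le\epsilon/2$. The new process runs $D$ for $L$ rounds. It starts with capital $B$, adds each round's reward to the capital, and shows the round number and capital to both agents. If the capital falls below $R$, the copy is frozen: its capital stays fixed and it gives no further information. The final reward is 1 exactly when the capital is at least $L$. This is a DEC-MDP, and its capital is never negative.

Suppose that the machine does not halt. Condition on the entire past at the start of a round. The agents' behavior in that round is a joint policy for $D^n$, where $n$ copies are still active. So the expected total capital does not increase. By Markov's inequality, the expected fraction of successful copies is at most $B/L=\epsilon$.

Suppose that the machine halts. In each round the agents use shared randomness to order the active copies uniformly. They divide them into blocks of size $N_0$ and play an optimal policy in each block. Fewer than $N_0$ copies are left over in each round, and these are played arbitrarily.

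Fix a copy. Whenever it lies in a block, its position there is uniform. Its reward then has a fixed law of mean at least 1, whatever the past. In rounds when it is frozen or left over, substitute an independent sample from that law. This gives independent, identically distributed variables $\xi_1,\dots,\xi_L$.

By Kolmogorov's inequality, all their centered partial sums have absolute value less than $B-R$ with probability at least $1-\epsilon/2$. If this happens and the copy is never left over, then it is never frozen and it ends with capital at least $L$. Hence $v_N\ge1-\epsilon/2-LN_0/N$. □

## 7 Discussion

We have shown that independent copies of a finite DEC-MDP simulate permutation problems exactly. One process of horizon three has an uncomputable many-copy value. With longer horizons, no algorithm approximates the limiting success rate to within any fixed error below $1/2$. For a centralized controller, the corresponding problems reduce to solving one copy.

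Bernstein et al. (2002) connected their theorem to the power of classical multi-prover proofs. Theorem 4 reaches the halting problem, as entangled provers do (Ji, Natarajan, Vidick, Wright & Yuen, 2020), although our agents are classical. The number of copies takes the place of the dimension of the entangled state. The uncomputability results rest on the theorem quoted in Section 6.1, while Theorem 2 is independent of it.

For planning, the results limit the use of decomposition. Subsystems with independent dynamics, independent observations and additive rewards can still be worth controlling jointly. No general algorithm can approximate the loss from treating them separately, or decide whether there is any loss. Our processes are very large and rely on signaling, so the results do not settle particular small models. We leave open whether the gap of Theorem 4 can be obtained at a fixed horizon, and whether every lower semicomputable number is a many-copy value.

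## A Proof of Lemma 1

Let $U$ be a finite subset of the free group that is closed under inverses and contains the identity $1$, the generators, and all prefixes of the words of $W$. Let $\mathrm{Rel}$ consist of all $(a,b,c)\in U^3$ with $abc=1$.

Consider permutations $\pi$ with $n$ violations, and suppose that $\pi_1$ moves $n'$ points. Write $\approx$ for agreement outside $C(n+n')$ points, with $C$ computable from $\Pi$. This relation is preserved by products and inverses. The triple $(u,u^{-1},1)$ gives $\pi_{u^{-1}}\approx\pi_u^{-1}$. For a prefix $u$ followed by a generator or inverse generator $a$, the triple $(u,a,(ua)^{-1})$ then gives $\pi_{ua}\approx\pi_u\pi_a$.

Let $\sigma$ be the action with $\sigma_s=\pi_s$ for each generator. By induction, $\pi_w\approx\sigma_w$ for all $w\in W$. The total of $F$ on the fixed-point patterns of $\pi$ is therefore at most $N\,\mathrm{val}_N+M(n+n')$, for a computable integer $M$. Define $F'(y)=F(y|_W)-M(1-y_1)$. This gives property 2. For property 1, take $\pi_u=\sigma_u$ for an optimal action $\sigma$. □

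## B Proof of Lemma 2

Take the permutations from property 1 of Lemma 1. For each field $k$ owned by $u$, agent 1 outputs $Y^k_i=X^k_{\pi_u(i)}$, and agent 2 announces $K^u_i=J^u_{\pi_u(i)}$.

Agent 1 guesses $J^u_{\pi_u(i)}$ to be $\tilde K^u_i$. This fails with probability $p$, so $L_1=0$. Each claim is a fair sign, and agent 2 knows every output it claims, so $L_2=0$. Agent 2 guesses an anchor bit directly if it is visible and from its reading otherwise, so $L_3=0$. Every pair $(\rho,i)$ is closed, and the standard guesses give $L_4=0$.

The products $G^{k(u)}_iE^{k(u)}_i$ are independent across names and have means $\mathbf 1[\pi_u(i)=i]$. The expected total score is thus $F'(\pi)=N\,\mathrm{val}_N$. □

## C Proof of Lemma 5

Both laws give $(X,J)$ the same distribution, and the readings are conditionally independent under both. A reading contributes to the relative entropy only when its output differs between $Y$ and $Y^\circ$, and then it contributes at most $\ln((1-\delta)/\delta)<6$. So the relative entropy of the true law of $(X,J,V)$ with respect to $\Pr^\circ$ is at most $6\Delta$.

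Coupling the two laws with the same noise changes at most $\Delta$ readings in expectation. Each reading affects at most one $g_j$, so

$$\sum_{j\in I_0}\Pr(g_j\ne B_j)\ge\sum_{j\in I_0}{\Pr}^\circ(g_j\ne B_j)-\Delta.\tag{7}$$

Define

$$\Lambda=\sum_{j\in I_0}\big(\mathbf 1[\hat B_j\ne B_j]-\mathbf 1[g_j\ne B_j]\big)+\sum_{j\in I_1}\big(\mathbf 1[\hat B_j\ne B_j]-\tfrac13\big).$$

Under $\Pr^\circ$, given $(Z',V)$, the expectation of $e^{-\Lambda}$ is a product over $j$. A factor from $I_0$ equals 1 if $\hat B_j=g_j$, and is otherwise at most $\frac34e^{-1}+\frac14e<1$. A factor from $I_1$ equals $e^{1/3}(1+e^{-1})/2<1$. Thus $\mathbb E^\circ e^{-\Lambda}\le1$.

The variational inequality for relative entropy gives $-\mathbb E\Lambda\le6\Delta+\ln\mathbb E^\circ e^{-\Lambda}\le6\Delta$. Combining this with (7) proves the lemma. □

## References

Bernstein, D. S., Givan, R., Immerman, N. & Zilberstein, S. (2002). The complexity of decentralized control of Markov decision processes. *Mathematics of Operations Research*, 27(4), 819–840.

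Bowen, L., Chapman, M., Lubotzky, A. & Vidick, T. (2024). The Aldous–Lyons conjecture I: Subgroup tests. arXiv:2408.00110.

Bowen, L., Chapman, M. & Vidick, T. (2025). The Aldous–Lyons conjecture II: Undecidability. arXiv:2501.00173.

Cuff, P., Permuter, H. & Cover, T. (2010). Coordination capacity. *IEEE Transactions on Information Theory*, 56(9).

Friedgut, E., Kalai, G. & Naor, A. (2002). Boolean functions whose Fourier transform is concentrated on the first two levels. *Advances in Applied Mathematics*, 29(3), 427–437.

Gastpar, M., Rimoldi, B. & Vetterli, M. (2003). To code, or not to code: Lossy source-channel communication revisited. *IEEE Transactions on Information Theory*, 49(5).

Grover, P. & Sahai, A. (2010). Witsenhausen's counterexample as assisted interference suppression. *International Journal of Systems, Control and Communications*, 2.

Håstad, J. (2001). Some optimal inapproximability results. *Journal of the ACM*, 48(4).

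Hochman, M. & Meyerovitch, T. (2010). A characterization of the entropies of multidimensional shifts of finite type. *Annals of Mathematics*, 171(3).

Ji, Z., Natarajan, A., Vidick, T., Wright, J. & Yuen, H. (2020). MIP\* = RE. arXiv:2001.04383.

Kühne, L. & Yashfe, G. (2022). On entropic and almost multilinear representability of matroids. arXiv:2206.03465.

Le Treust, M. (2015). Empirical coordination with two-sided state information and correlated source and state. arXiv:1506.04812.

Li, C. T. (2023). Undecidability of network coding, conditional information inequalities, and conditional independence implication. *IEEE Transactions on Information Theory*, 69(6).

Madani, O., Hanks, S. & Condon, A. (1999). On the undecidability of probabilistic planning and infinite-horizon partially observable Markov decision problems. *Proceedings of AAAI*.

Papadimitriou, C. H. & Tsitsiklis, J. N. (1987). The complexity of Markov decision processes. *Mathematics of Operations Research*, 12(3).

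*The uncomputability of Gaussian network capacity.* arXiv:2612.51166.

*The uncomputability of quantum capacity.* arXiv:2612.19998.

Yashfe, G. (2025). On the recognition problem for limits of entropy functions. arXiv:2509.06302.
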